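# Risk of Nonnegative Mixture Deconvolution without Separation, with Application to Crossing Fascicles in Diffusion MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic basis pursuit fits a nonnegative mixture of kernels by least squares over a continuum of parameters, with a quadratic penalty that pulls the total weight toward a given value. Its authors argued that the method finds the best bias-variance tradeoff and scales to high dimensions. We prove statistical guarantees of both kinds for the *saturated fit*, the minimizer of its objective.

Under Gaussian white noise of level $\sigma$, the penalized risk of the saturated fit exceeds the penalized error of any $K$-component mixture by at most $\sigma^2V$. The components may be arbitrarily close, and the estimator uses neither $K$ nor $\sigma$. For Gaussian kernels centered in a ball of radius $R\ge1$ in $\mathbb R^d$, we obtain $V=O(2^dK+Kd\log(2KdR))$ and also $V=O(K^2d\log(2KdR))$. The first bound is minimax optimal in fixed dimension when $R$ is large and $K\le R^{d/2}$. The second is linear in $d$ up to the logarithm. Explicit clusters show that the orders $2^dK$ and $K^2d$ are both attained for suitable $K$.

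For super-resolution with frequency cutoff $n$ we obtain $V=O_d(K\log^{3d}(2n))$. For single-shell diffusion MRI with fixed diffusivities and $b$-value we obtain $V=O(K\log 2K)$, uniformly over all crossing angles.

## 1 Introduction

Many measurements are noisy superpositions of copies of a known kernel. Let $f_\theta$, for $\theta$ in a compact set $\Theta$, be unit vectors in a real Hilbert space. A mixture with weights $w_k\ge0$ is

$$f_\mu=\int f_\theta\,d\mu(\theta)=\sum_{k=1}^Kw_kf_{\theta_k},\qquad \mu=\sum_{k=1}^Kw_k\delta_{\theta_k}.$$

We observe

$$y=f+\sigma G. \tag{1}$$

Here $G$ is Gaussian white noise: $G(h)$ is linear in $h$, centered, and has variance $\|h\|^2$. The signal $f$ is arbitrary, but is expected to be close to a mixture with few components.

In diffusion-weighted imaging (DWI), $\theta_k$ is the direction of a fascicle and $w_k$ is its partial volume. Nothing prevents fascicles from crossing at a small angle, so a useful theory must allow the $\theta_k$ to be close together.

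Zheng, Pestilli and Rokem [1] introduced elastic basis pursuit (EBP) to fit such models without a grid, and proved that it converges to a saturated model. They proposed early stopping to balance bias against variance, and they presented the method as suited to high dimensions. Their evidence on statistical accuracy was numerical.

This leaves a basic question. The saturated model may use any number of components. Is its variance nevertheless governed by the number $K$ that the signal needs, and how does it grow with the dimension? We answer this for three kernel families, with no condition on the positions or weights of the components.

### 1.1 Risk bounds - existing approaches

Without assumptions on the $\theta_k$, the standard analysis of convex deconvolution bounds the squared error by a multiple of $\sigma$ times the total weight [2]. The faster rate $\sigma^2K$, up to logarithms, is known when the components are separated [3, 4]. For nonnegative weights, recovery is possible without separation [5, 6, 7]. Its stability, however, depends strongly on the clusters, and in several dimensions on their geometry [8].

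A parallel literature treats maximum likelihood for Gaussian mixture densities from $n$ samples. Saha and Guntuboyina [9] obtain a squared Hellinger risk of order $K(\log n)^{d+1}/n$ without separation, which is exponential in $d$. Han, Shen and Wu [10] prove adaptation to finitely supported mixing distributions in every dimension. Doss, Wu, Yang and Zhou [11] obtain a rate linear in $d$ when $K$ is fixed and known.

We know of no earlier bound for the convex least-squares fit that is uniform over configurations and has either the optimal order in $K$ and $\sigma$, or the rate $\sigma^2$ with polynomial dependence on both $K$ and $d$.

### 1.2 Low-rank recovery

Our method starts from a different problem. A positive semidefinite matrix of known trace and low rank can be estimated without any rank penalty, because positivity controls the part of the estimate outside the true range (see, e.g., [12]). That argument never uses the conditioning of the true matrix.

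If the Gram kernel of $\{f_\theta\}$ is the square of another kernel, a $K$-component mixture is itself a positive operator of rank at most $K$. The resulting certificate is familiar from MUSIC and Prony's method [13].

Low rank alone is not enough here, because the operator acts on a large or infinite-dimensional space. The main new step is to show that, apart from a few exceptional directions, a signed mixture is stably determined by its block orthogonal to the true range.

## 2 The Saturated Fit

We define the estimator, reduce its risk to two geometric conditions, and then state the bounds. Throughout, $C$ denotes an absolute constant, and subscripts show any other dependence.

### 2.1 Regularization

We use the penalty of the DWI experiments in [1], where $\lambda=1$. The saturated fit $\hat\mu$ minimizes

$$\|f_\mu\|^2-2\langle y,f_\mu\rangle+\lambda\,(c-\mu(\Theta))^2 \tag{2}$$

over all finite nonnegative measures $\mu$. In finite dimensions this is penalized least squares up to a constant. In our examples $\theta\mapsto G(f_\theta)$ has a smooth version, and $G(f_\nu)$ means its integral against $\nu$. A minimizer exists by weak compactness.

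**Unless stated otherwise, $\lambda\ge1$.** As in [1], put $\tilde f_\nu=(f_\nu,\sqrt\lambda\,\nu(\Theta))$ and $\tilde f=(f,\sqrt\lambda\,c)$. The penalized error is

$$\ell(\mu)=\|\tilde f_\mu-\tilde f\|^2=\|f_\mu-f\|^2+\lambda(c-\mu(\Theta))^2 .$$

If an iterate $\mu'$ of EBP, or of any other solver, has objective gap $\eta$, convexity gives $\|\tilde f_{\mu'}-\tilde f_{\hat\mu}\|^2\le\eta$. Bounds for $\hat\mu$ therefore transfer to the iterates.

Fix points $\theta_1,\dots,\theta_K$. Call a signed measure *admissible* if it is nonnegative away from these points. The following step is standard [14].

**Proposition 1.** *Suppose $G(f_\nu)\le Z\|\tilde f_\nu\|$ for all admissible $\nu$. Then $\ell(\hat\mu)\le\ell(\mu)+\sigma^2Z^2$ for every $\mu\ge0$ supported on $\theta_1,\dots,\theta_K$.*

### 2.2 From mixtures to low-rank operators

Let $\phi_\theta$ be unit vectors in a real Hilbert space $\mathcal H$, continuous in $\theta$, and put

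$$\rho_\nu=\int\phi_\theta\otimes\phi_\theta\,d\nu(\theta).$$

If $\langle f_\theta,f_{\theta'}\rangle=\langle\phi_\theta,\phi_{\theta'}\rangle^2$, then $\|f_\nu\|=\|\rho_\nu\|$. Let $\mathcal S$ be a closed space of symmetric tensors that contains every $\phi_\theta\otimes\phi_\theta$, and let $\Pi$ be the projection onto $\mathcal S$. Let $P$ project $\mathcal H$ onto the span of the $\phi_{\theta_k}$, and set

$$Q=I-P,\qquad v(\theta)=\|Q\phi_\theta\|^2,\qquad u_\theta=Q\phi_\theta/\|Q\phi_\theta\|\quad\text{when }v(\theta)>0 .$$

Since $v$ vanishes at each $\theta_k$, every admissible $\nu$ satisfies

$$\int v\,d|\nu|=\int v\,d\nu=\nu(\Theta)-\operatorname{tr}(P\rho_\nu)\le\nu(\Theta)+\sqrt K\,\|\rho_\nu\|. \tag{3}$$

This is where nonnegativity enters. We need two further conditions.

**(A)** Under at most $D$ linear constraints, every $X\in\mathcal S$ satisfies $\|X\|^2\le\Lambda\|(Q\otimes Q)X\|^2$.

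**(B)** For $0<\epsilon\le1$, every $\epsilon$-separated subset of $\{u_\theta\}$ has at most $(e/\epsilon)^H$ elements, where $H\ge1$.

**Proposition 2.** *Assume (A) and (B). Let $g$ be a continuous centered Gaussian field on $\Theta$ with $\mathbb E(\int g\,d\nu)^2\le\|\rho_\nu\|^2$ for all signed $\nu$. There are $Z_1,Z_2\ge0$ with $\mathbb EZ_1^2\le D$ and $\mathbb EZ_2^2\le C\Lambda H$ such that, almost surely, for all signed $\nu$,*

$$\int g\,d\nu\le Z_1\|\rho_\nu\|+Z_2\int v\,d|\nu|. \tag{4}$$

*Consequently, for all admissible $\nu$,*

$$\int g\,d\nu\le Z\big(\|\rho_\nu\|^2+\nu(\Theta)^2\big)^{1/2},\qquad \mathbb EZ^2\le C(D+K\Lambda H). \tag{5}$$

### 2.3 Risk Results

*(All proofs are in Section 5.)*

The **Gaussian family** is $f_\theta(x)\propto e^{-2|x-\theta|^2}$ in $L^2(\mathbb R^d)$, with $\Theta=\{|\theta|\le R\}$ and $R\ge1$. Its Gram kernel is $e^{-|\theta-\theta'|^2}$, which is the square of the Gram kernel of $\phi_\theta(x)\propto e^{-|x-\theta|^2}$.

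**Proposition 3.** *For the Gaussian family and any $\theta_1,\dots,\theta_K$, condition (B) holds with $H=Cd\log(2KdR)$. Condition (A) holds with each of the pairs*

$$(D,\Lambda)=(2^{d+2}K,\;2)\qquad\text{and}\qquad(D,\Lambda)=(K^2(d+1),\;47K).$$

The **Fourier family** is $f_\theta=N^{-1/2}(e^{-ik\cdot\theta})_{k\in\{-n,\dots,n\}^d}$, with $\theta$ on the $d$-dimensional torus, $n\ge1$ and $N=(2n+1)^d$. We regard $\mathbb C^N$ as $\mathbb R^{2N}$. Its Gram kernel is not a square, but its frequency band can be covered by a few windows that are.

**Theorem 1.** *In model (1), for every $f$, $c$, $\sigma$, $K\ge1$ and every $\mu\ge0$ with at most $K$ atoms,*

$$\mathbb E\,\ell(\hat\mu)\le\ell(\mu)+\sigma^2V(K). \tag{6}$$

*For the Gaussian family,*

$$V(K)=C\min\big\{2^dK+Kd\log(2KdR),\;K^2d\log(2KdR)\big\}.$$

*For the Fourier family, $V(K)=C_dK\log^{3d}(2n)$.*

Since $\hat\mu$ does not depend on $K$, the right side of (6) can be minimized over $K$ and $\mu$. The saturated fit thus balances bias and variance without early stopping, and with constant one on the bias. If $f$ is a $K$-component mixture of total weight $w$, then

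$$\mathbb E\|f_{\hat\mu}-f\|^2\le\lambda(c-w)^2+\sigma^2V(K).$$

A $K$-component mixture has only $K(d+1)$ parameters, so one might suspect that the factors $2^d$ and $K^2$ are artifacts. The next result shows that they are real.

**Theorem 2.** *Consider the Gaussian family.*

*(a) Let $1\le r\le d$ and $s\ge1$ be integers, and let $K=\binom{r+s}{r}$. Take $f=f_\mu$ and $c=1$. The supremum over $K$-atom probability measures $\mu$ and $\sigma>0$ satisfies*

$$\sup_{\mu,\sigma}\ \sigma^{-2}\,\mathbb E\|f_{\hat\mu}-f\|^2\ge\binom{r+2s+1}{r}-1 .$$

*For $r=d$, this is at least $K^2d/6$ when $s=1$, and at least $2^{d-1}K$ when $s\ge d^2$.*

*(b) If $\lambda=0$ and $f$ is the single kernel $f_0$, then $\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\|f_{\hat\mu}-f\|^2\ge d(d+1)/4$.*

*(c) If $R\ge R_0(d)$ and $K\le R^{d/2}$, every estimator has risk at least $\sigma^2K(\log R)/C$ at some $K$-component mixture, even if it is told the total weight.*

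Part (b) identifies the role of the penalty in [1]. For a single component, it lowers the risk from order at least $d^2$ to order $d$, up to a logarithm. Part (c) shows that the Gaussian bound in Theorem 1 is minimax optimal in that range, up to a factor depending only on $d$.

## 3 DWI Results and Discussion

Suppose all fascicles share known axial and radial diffusivities, as in spherical deconvolution [15]. On a single shell, the kernel of [1] becomes

$$f_\theta(x)\propto\exp\big(-b(\theta\cdot x)^2\big),\qquad \theta,x\in S^2 .$$

Here $b>0$ is the $b$-value times the difference between the two diffusivities. We use the $L^2$ norm for the uniform probability measure on $S^2$.

**Theorem 3.** *For this family, (6) holds with $V(K)=C_bK\log(2K)$.*

The variance per fascicle is therefore at most $C_b\sigma^2\log(2K)$, whatever the crossing angles and partial volumes. The fit may split one fascicle into several nearby kernels, but this cannot raise the prediction risk beyond that bound.

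The result extends to finitely many gradient directions. Suppose the average over $x_1,\dots,x_n$ integrates all polynomials of degree at most $4L$ exactly. Let the measurements have independent $N(0,n\sigma^2)$ errors. Define $\hat\mu$ and $\ell_n$ with the norm $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. Let $\tau$ be the uniform error of truncating the Legendre series of $f_\theta$ at degree $2L$.

**Corollary.** *If $\tau\sqrt n\le1$, then for every $\mu\ge0$ with at most $K$ atoms,*

$$\mathbb E\,\ell_n(\hat\mu)\le\ell_n(\mu)+C_b\,\sigma^2K\log(2K)+C_b\,\sigma\tau\,\mu(\Theta)\sqrt{n+K\log(2K)} .$$

Such designs exist with $n=O(L^2)$ [16], and $\tau$ decreases faster than exponentially in $L$.

These statements concern prediction error, the quantity that [1] measures on brain data. They do not assert that nearly parallel fascicles can be resolved. They also do not cover Rician noise or unknown diffusivities, both of which occur in [1].

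## 4 Conclusions

For the three families studied here, nonnegativity and a penalty on the total weight are enough for the saturated fit to adapt to the number of components, with no separation. For Gaussian kernels the risk is nearly linear in $K$ at fixed $d$, and nearly linear in $d$ at fixed $K$. It cannot be both at once, because certain clusters cost far more than their parameter count. The exact worst-case order for intermediate $K$ and $d$ remains open. Our results are statistical and do not bound the cost of the EBP oracle.

## 5 Supplemental Material

### 5.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The measure $\nu=\hat\mu-\mu$ is admissible. Optimality in (2) gives $\langle\tilde f_{\hat\mu}-\tilde f,\tilde f_\nu\rangle\le\sigma G(f_\nu)$. Hence

$$\ell(\hat\mu)-\ell(\mu)=2\langle\tilde f_{\hat\mu}-\tilde f,\tilde f_\nu\rangle-\|\tilde f_\nu\|^2\le2\sigma G(f_\nu)-\|\tilde f_\nu\|^2 . \tag{7}$$

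The right side is at most $\sigma^2Z^2$. $\Box$

**Proof of Proposition 2.** The map $\rho_\nu\mapsto\int g\,d\nu$ extends to a linear contraction $W$ from $\mathcal S$ into a space of jointly Gaussian variables. We set $W=0$ on the orthogonal complement of the span of the $\rho_\nu$.

Let $T=\Pi(Q\otimes Q)\Pi$, acting on $\mathcal S$, and let $E$ be its spectral subspace for $[0,1/\Lambda)$. Every nonzero element of $E$ violates the inequality in (A), so $\dim E\le D$. Define

$$S=T^{-1}\Pi_{\mathcal S\ominus E}\,(Q\otimes Q),$$

with the inverse taken on $\mathcal S\ominus E$. Then $SS^*=T^{-1}\Pi_{\mathcal S\ominus E}$, so $\|S\|^2\le\Lambda$. Also $SX=X-\Pi_EX$ for $X\in\mathcal S$. Therefore

$$\phi_\theta\otimes\phi_\theta=\Pi_E(\phi_\theta\otimes\phi_\theta)+v(\theta)\,S(u_\theta\otimes u_\theta),$$

where the last term is zero if $v(\theta)=0$.

Let the random vector $W_E\in E$ represent $W$ on $E$, and put $Z_1=\|W_E\|$. Then $\mathbb EZ_1^2\le D$.

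Let $Z_2$ be the supremum of $|W(S(u_\theta\otimes u_\theta))|$ over a countable dense subset of $\{v>0\}$. These variables have standard deviations at most $\sqrt\Lambda$. Their increments have standard deviations at most $2\sqrt\Lambda\|u_\theta-u_{\theta'}\|$. Dudley's entropy bound and (B) give $\mathbb EZ_2^2\le C\Lambda H$.

Applying $W$ to the decomposition and using continuity, we get almost surely

$$|g(\theta)-\langle W_E,\phi_\theta\otimes\phi_\theta\rangle|\le Z_2\,v(\theta)\quad\text{for all }\theta .$$

Integration gives (4). By (3), inequality (5) holds with $Z=Z_1+\sqrt{K+1}\,Z_2$. $\Box$

### 5.2 Tools for conditions (A) and (B)

**Lemma 1.** *Let $(X_i)$ be an orthonormal basis of $\mathcal S$, and put $q(h)=\sum_i\|(h^*\otimes I)X_i\|^2$. If $q(h)\le\kappa$ for all unit $h\in\mathcal H$, then (A) holds with $D=4\kappa K$ and $\Lambda=2$.*

**Proof.** We have $0\preceq I-Q\otimes Q\preceq P\otimes I+I\otimes P$. Since the $X_i$ are symmetric, the trace of $I-T$ on $\mathcal S$ is at most $2\kappa K$. Thus $I-T$ has at most $4\kappa K$ eigenvalues above $1/2$. $\Box$

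The next lemma is an elementary form of Turán's power sum inequality.

**Lemma 2.** *If $s_m=\sum_{k=1}^Kc_kz_k^m$ with complex $c_k$ and $|z_k|\le1$, then $|s_m|\le3^m\max_{0\le i<K}|s_i|$.*

**Proof.** Write the Newton interpolant of $z^m$ at $z_1,\dots,z_K$. Its $i$th divided difference has modulus at most $\binom mi$. The coefficients of $\prod_{k\le i}(z-z_k)$ have absolute sum at most $2^i$. So the coefficients of the interpolant have absolute sum at most $3^m$. Evaluate it at $z_k$, multiply by $c_k$, and sum over $k$. $\Box$

**Lemma 3.** *Let $U$ be a polynomial map of degree at most $J\ge1$ from $\mathbb R^p$ to any Euclidean space. If $M$ values of $U/\|U\|$ are $\epsilon$-separated, with $\epsilon\le1$, then $\log M\le Cp\log(eJ/\epsilon)$.*

**Proof.** A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $m=\max\{p,\lceil2\pi\epsilon^{-1}\log M\rceil\}$ hyperplanes give the $M$ points distinct strict sign patterns.

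Warren's theorem [17] states that $m\ge p$ polynomials of degree at most $J$ in $p$ variables have at most $(4eJm/p)^p$ strict sign patterns. Thus $x=p^{-1}\log M$ satisfies $e^x\le4eJ(1+2\pi x/\epsilon)$, which gives the claim. $\Box$

**Lemma 4.** *Suppose that, up to an isometry, $\phi_\theta$ is a positive multiple of*

$$\Phi(z)=\bigoplus_{m\ge0}z^{\otimes m}/(m!)^\chi,$$

*where $\chi\in\{1/2,1\}$ and $z=z(\theta)\in\mathbb R^p$ has norm at most $R$, with $R\ge1$. Then (B) holds with $H=Cp\log(2KpR)$.*

**Proof.** We first bound the tail of any combination $w=\sum_{k=0}^Kc_k\Phi(z_k)$ relative to its norm. Put $M_m=\sum_kc_kz_k^{\otimes m}$. For $i\le K$ we have $\|M_i\|\le K!\,\|w\|$. For a unit vector $x$, Lemma 2 applied to the $K+1$ numbers $x\cdot z_k/R$ gives

$$|\langle M_m,x^{\otimes m}\rangle|\le(3R)^mK!\,\|w\| .$$

By polarization, each of the $p^m$ entries of $M_m$ is at most $e^m$ times this bound. Hence $\|M_m\|\le(9R\sqrt p)^mK!\,\|w\|$.

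Let $\pi_J$ be truncation at degree $J$, and let $\eta=\epsilon/16$. Summing the tail shows that, for $J=\lceil C(R^2p+K^2+\log(1/\eta))\rceil$,

$$\|w-\pi_Jw\|\le\eta\|w\|. \tag{8}$$

This applies to $u_\theta$ and to every $w$ in the range of $P$.

Let $P_J$ project onto the image of that range under $\pi_J$, and put $U(z)=(I-P_J)\pi_J\Phi(z)$. This is a polynomial of degree at most $J$, and $U(z(\theta))$ is a positive multiple of $(I-P_J)\pi_Ju_\theta$.

For $w$ in the range of $P$ we have $u_\theta\perp w$, so (8) gives $|\langle\pi_Ju_\theta,\pi_Jw\rangle|\le\eta^2\|w\|\le\eta\|\pi_Jw\|$. Hence $\|P_J\pi_Ju_\theta\|\le\eta$, and $(I-P_J)\pi_Ju_\theta$ is within $2\eta$ of $u_\theta$. It follows that $U/\|U\|$ is within $4\eta=\epsilon/4$ of $u_\theta$. Now apply Lemma 3 with $\epsilon/2$. $\Box$

### 5.3 The Gaussian family

**Proof of Proposition 3.** Since $\langle\phi_\theta,\phi_{\theta'}\rangle=e^{-|\theta|^2/2}e^{-|\theta'|^2/2}e^{\theta\cdot\theta'}$, Lemma 4 with $z=\theta$ and $\chi=1/2$ gives (B).

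For (A), write tensors as functions of $(x,x')$ and put $x_\pm=(x\pm x')/\sqrt2$. Let $\mathcal S$ be the closed span of $\phi_\theta\otimes\phi_\theta$ over all $\theta\in\mathbb R^d$. These functions equal $\phi_{\sqrt2\theta}(x_+)\phi_0(x_-)$, so

$$\mathcal S=\{F(x_+)\phi_0(x_-):F\in L^2(\mathbb R^d)\}.$$

*The first pair.* The number $q(h)$ is the squared Hilbert-Schmidt norm of $F\mapsto\int h(x)F(x_+)\phi_0(x_-)\,dx$. In the variables $(x_+,x')$, this operator has kernel $2^{d/2}h(x)\phi_0(x_-)$. The change of variables $(x_+,x')\mapsto(x,x_-)$ has absolute Jacobian one. Thus $q(h)=2^d\|h\|^2$, and Lemma 1 applies.

*The second pair.* Let $a_j=x_j+\frac12\partial_j$. Then $a_j\phi_\theta=\theta_j\phi_\theta$, so the range of $P$ is invariant and $a_jP=Pa_jP$. Put $B_j=Pa_jQ$. This extends to a bounded operator, with adjoint

$$B_j^*=Qa_j^*P=Q(a_j^*-a_j)P=-Q\partial_jP .$$

Let $A_j=a_j\otimes I-I\otimes a_j$. The operators $A_j/\sqrt2$ are the lowering operators of the harmonic oscillator in $x_-$, and their common kernel is $\mathcal S$. Expansion in Hermite functions gives $\sum_j\|A_jY\|^2\ge2\|Y-\Pi Y\|^2$ for Schwartz functions $Y$.

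Let $X$ be a finite combination of the $\phi_\theta\otimes\phi_\theta$, and let $Y=(P\otimes I)X$. Since $A_jX=0$,

$$A_jY=((a_jP-Pa_j)\otimes I)X=-(B_j\otimes I)X .$$

Therefore

$$2\|Y-\Pi Y\|^2\le\sum_j\|(B_j\otimes I)X\|^2 . \tag{9}$$

By continuity, (9) holds for all $X\in\mathcal S$.

Now impose the constraints

$$(P\otimes P)X=0,\qquad(B_j\otimes P)X=0\quad(j=1,\dots,d).$$

There are at most $K^2(d+1)$ of them. Write $X'=(Q\otimes Q)X$. Then

$$Y=(P\otimes Q)X,\qquad\|X\|^2=2\|Y\|^2+\|X'\|^2,\qquad(B_j\otimes I)X=(B_j\otimes I)X' .$$

The tensor $Y$ is orthogonal to its transpose, so its antisymmetric part has squared norm $\|Y\|^2/2$. Since $\Pi Y$ is symmetric, (9) gives

$$\|Y\|^2\le\Gamma\|X'\|^2,\qquad\Gamma=\Big\|\sum_jB_j^*B_j\Big\| .$$

Thus (A) holds with $\Lambda=1+2\Gamma$. It remains to show $\Gamma\le23K$. By the formula for $B_j^*$, it suffices to prove

$$\Big\|\sum_j\partial_jw_j\Big\|^2\le23K\sum_j\|w_j\|^2\qquad\text{for }w_j\text{ in the range of }P. \tag{10}$$

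This is a Bernstein inequality with no dependence on the dimension; see [18] for one variable.

Rotate coordinates so that all $\theta_k$ lie in the first $r\le K$ coordinates. Let $\omega$ be a standard Gaussian vector in $\mathbb R^d$, and let $\omega'$ denote its first $r$ coordinates. By Plancherel's theorem,

$$\|w_j\|^2=\mathbb E|p_j(\omega')|^2,\qquad\Big\|\sum_j\partial_jw_j\Big\|^2=\mathbb E\Big|\sum_j\omega_jp_j(\omega')\Big|^2,$$

where each $p_j$ is a combination of the $K$ functions $e^{-i\omega'\cdot\theta_k}$. By independence and Cauchy-Schwarz, the second expression is at most

$$\sum_{j\le r}\mathbb E\,|\omega'|^2|p_j|^2+\sum_{j>r}\mathbb E|p_j|^2 .$$

For any such $p$, apply Lemma 2 to $s_i=p(t_i\omega')$, with $t_i=(K+i)/(2K)$ and $m=2K$. This gives

$$|p(\tfrac32\omega')|^2\le81^K\sum_{i<K}|p(t_i\omega')|^2 .$$

For $t\in[1/2,1]$, comparison of Gaussian densities gives $\mathbb E|p(t\omega')|^2\le2^r\,\mathbb E|p|^2$. Also $\mathbb E|p(\frac32\omega')|^2=(2/3)^r\,\mathbb E[|p|^2e^{5|\omega'|^2/18}]$. Hence

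$$\mathbb E\big[|p|^2e^{5|\omega'|^2/18}\big]\le K\,81^K3^r\,\mathbb E|p|^2\le486^K\,\mathbb E|p|^2 .$$

Jensen's inequality, for the law of $\omega'$ reweighted by $|p|^2$, gives $\mathbb E|\omega'|^2|p|^2\le\frac{18}5(\log486)K\,\mathbb E|p|^2\le23K\,\mathbb E|p|^2$. This proves (10). $\Box$

**Proof of Theorem 1, Gaussian family.** Apply Proposition 2 to $g(\theta)=G(f_\theta)$, with either pair from Proposition 3. Since $\|\rho_\nu\|=\|f_\nu\|$ and $\lambda\ge1$, inequality (5) supplies the hypothesis of Proposition 1. $\Box$

**Remark.** If no value of $c$ is available, replace the penalty in (2) by $2t\,\mu(\Theta)$. On the event $\sigma Z_2\le t$, relations (3) and (4) give

$$\sigma G(f_\nu)-t\,\nu(\Theta)\le(\sigma Z_1+t\sqrt K)\|f_\nu\|$$

for admissible $\nu$. The argument of (7) then gives $\|f_{\hat\mu}-f\|^2\le\|f_\mu-f\|^2+(\sigma Z_1+t\sqrt K)^2$. So the $L_1$-penalized Gaussian fit also needs no separation, although $t$ must be tuned.

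### 5.4 The Fourier family

**Proof of Theorem 1, Fourier family.** Partition $\{-n,\dots,n\}$ into $O(\log2n)$ sets, each contained in an interval $[\xi-m,\xi+m]$ with integers $\xi$ and $m\ge0$ satisfying $|\xi|+2m\le n$. It suffices to take $m=\lfloor(n-|\xi|)/2\rfloor$, with $\xi=0$ or $n-|\xi|\in\{0,1,2,4,\dots\}$. Products of these sets partition the frequency band into at most $C_d\log^d(2n)$ blocks.

Fix a block, with vectors $\xi$ and $m$, and put $M=\prod_i(2m_i+1)\le N$. Choose real unit vectors $\phi_\theta$ with

$$\langle\phi_\theta,\phi_{\theta'}\rangle=M^{-1}\sum_{|a_i|\le m_i}e^{ia\cdot(\theta-\theta')} .$$

With $N_k=\prod_i(2m_i+1-|k_i|)_+$, we have

$$\|\rho_\nu\|^2=M^{-2}\sum_kN_k|\hat\nu(k)|^2 . \tag{11}$$

Here $N_k\le M$ always, and $N_k\ge2^{-d}M$ when $|k_i|\le m_i$ for all $i$.

The map $Q\phi_\theta$ is a polynomial of degree at most $dn$ in the $2d$ variables $\cos\theta_i,\sin\theta_i$. Lemma 3 gives (B) with $H=C_d\log(2n)$.

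After complexification, the span of the $\phi_\theta\otimes\phi_\theta$ has the orthonormal basis $N_k^{-1/2}\sum_{a+a'=k}e_a\otimes e_{a'}$. So the form $q$ is diagonal, with entries

$$\sum_{a'}N_{a+a'}^{-1}\le\prod_i2\big(1+\log(2m_i+1)\big).$$

Lemma 1 gives (A) with $D=C_dK\log^d(2n)$ and $\Lambda=2$.

For admissible $\nu$, write $e^{-i\xi\cdot\theta}\nu=\nu_1+i\nu_2$ with real measures $\nu_l$, so that $|\nu_l|\le|\nu|$. Since $\hat\nu(\xi+k)=\hat\nu_1(k)+i\hat\nu_2(k)$, the contribution of the block to $G(f_\nu)$ has the form

$$\sqrt{2^dM/N}\,\Big(\int g_1\,d\nu_1+\int g_2\,d\nu_2\Big).$$

By (11), each $g_l$ satisfies the variance condition of Proposition 2.

When $|k_i|\le2m_i$ for all $i$, the frequencies $k$ and $k\pm\xi$ lie in the observed band. So (11) also shows that $\|\rho_\nu\|$, $\|\rho_{\nu_1}\|$ and $\|\rho_{\nu_2}\|$ are at most $\sqrt{N/M}\,\|f_\nu\|$.

Apply (4) to each $\nu_l$, and then (3) to $\nu$. The contribution of the block is at most $Z'\|\tilde f_\nu\|$, with $\mathbb EZ'^2\le C_dK\log^d(2n)$. Summing over blocks by Minkowski's inequality gives $\mathbb EZ^2\le C_dK\log^{3d}(2n)$. Apply Proposition 1. $\Box$

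### 5.5 The DWI family

**Proof of Theorem 3.** Constants in this proof may depend on $b$. We construct a squared kernel equivalent to the DWI Gram kernel, and then verify (A) and (B).

Let $L_m$ be the Legendre polynomial of degree $2m$, and write $t^{2n}=\sum_{m\le n}\gamma_{nm}L_m(t)$. The classical formulas are

$$\gamma_{mm}=\frac{4^m}{\binom{4m}{2m}}\asymp\frac{\sqrt{m+1}}{4^m},\qquad\frac{\gamma_{n+1,m}}{\gamma_{nm}}=\frac{(2n+1)(2n+2)}{(2n-2m+2)(2n+2m+3)} . \tag{12}$$

In particular, $0\le\gamma_{nm}\le\binom nm\gamma_{mm}$. Put $\beta=b/4$ and $h_n=\beta^{2n}/(n!)^2$. Then

$$h_n\gamma_{nm}\le h_m\gamma_{mm}\,\frac{\beta^{2(n-m)}}{(n-m)!} . \tag{13}$$

Choose unit vectors $\phi_\theta$ with Gram kernel $k(\theta\cdot\theta')$, where $k(t)\propto\sum_nh_nt^{2n}$. Lemma 4, with $z=\beta\theta\theta^T\in\mathbb R^9$ and $\chi=1$, gives (B) with $H=C_b\log(2K)$.

*Equivalence of norms.* Write $k=\sum_jp_jL_j$ and $k^2=\sum_mq_mL_m$. Since $h_jh_{n-j}=\binom nj^2h_n$, we have $k^2\propto\sum_n\binom{2n}nh_nt^{2n}$. By (13) and $\binom{2n}n\le4^{n-m}\binom{2m}m$,

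$$p_j\asymp h_j\gamma_{jj},\qquad q_m\asymp\binom{2m}mh_m\gamma_{mm}\asymp h_m .$$

By (12), the coefficient of $L_m$ in $e^{-bt^2}$ is

$$F_m=\frac{(-b)^m}{m!}\,\gamma_{mm}\;{}_1F_1\big(m+\tfrac12;\,2m+\tfrac32;\,-b\big).$$

The last factor equals $\mathbb Ee^{-bB}$ for $B\sim\mathrm{Beta}(m+\frac12,m+1)$, so it lies in $[e^{-b},1]$. The Gram kernel of $f_\theta$ has Legendre coefficients proportional to $F_m^2/(4m+1)\asymp h_m$. Hence $\|f_\nu\|\asymp\|\rho_\nu\|$ for all signed $\nu$.

*Condition (A).* Take $\mathcal H$ and $\mathcal S$ to be the closed spans of the $\phi_\theta$ and the $\phi_\theta\otimes\phi_\theta$. Under rotations, $\mathcal H$ is the sum of inequivalent irreducible spaces $\mathcal H_j$ of dimension $4j+1$.

The space $\mathcal S$ has the orthogonal basis $\int Y(\theta)\,\phi_\theta\otimes\phi_\theta\,d\theta$, where $Y$ runs over orthonormal spherical harmonics of even degree $2m$. By the Funk-Hecke formula, such a vector has squared norm $q_m/(4m+1)$. Its component in $\mathcal H_j\otimes\mathcal H$ has squared norm $q_{jm}/(4m+1)$, where $p_jL_jk=\sum_mq_{jm}L_m$. By Schur's lemma, the form of Lemma 1 is block diagonal and acts on $\mathcal H_j$ as the scalar

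$$\kappa_j=\frac1{4j+1}\sum_m(4m+1)\frac{q_{jm}}{q_m} .$$

For a suitable constant, $C_bh_jt^{2j}-p_jL_j(t)$ has nonnegative Legendre coefficients. By the Schur product theorem, so does its product with $k$. Hence

$$q_{jm}\le C_b\sum_{n\ge m}\binom nj^2h_n\gamma_{nm}.$$

Using $\binom nj\le C\,2^{-n}\binom{2n}n$ and (13), we obtain

$$\frac{q_{jm}}{q_m}\le C_b\sum_{n\ge m}2^{-n}\binom nj\frac{(4\beta^2)^{n-m}}{(n-m)!} .$$

Summing over $m$ first gives

$$(4j+1)\kappa_j\le C_b\sum_n(n+1)2^{-n}\binom nj=4C_b(j+1).$$

So $\sup_j\kappa_j<\infty$, and Lemma 1 gives (A) with $D=C_bK$ and $\Lambda=2$. Apply Proposition 2 to a constant multiple of $G(f_\theta)$, and then Proposition 1. $\Box$

**Proof of the Corollary.** Let $f^\circ_\theta$ be the truncated kernel. Exactness of the design gives $\|f^\circ_\nu\|_n=\|f^\circ_\nu\|\le\|f_\nu\|$. The preceding proof therefore gives $G(f^\circ_\nu)\le Z\|\tilde f_\nu\|$ for admissible $\nu$, with $\mathbb EZ^2\le C_bK\log(2K)$.

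Let $|G|$ be the norm of the noise as a linear functional, so that $\mathbb E|G|^2=n$. For $\nu=\hat\mu-\mu$,

$$\|\tilde f_\nu\|\le\|\tilde f_\nu\|_n+2\tau|\nu|(\Theta),\qquad G(f_\nu-f^\circ_\nu)\le\tau|G|\,|\nu|(\Theta),$$

and $|\nu|(\Theta)\le2\mu(\Theta)+\|\tilde f_\nu\|_n$. With $Z'=\tau(2Z+|G|)$, these give

$$G(f_\nu)\le(Z+Z')\|\tilde f_\nu\|_n+2Z'\mu(\Theta).$$

By (7), $\ell_n(\hat\mu)-\ell_n(\mu)\le\sigma^2(Z+Z')^2+4\sigma Z'\mu(\Theta)$. Take expectations and use $\tau\sqrt n\le1$. $\Box$

### 5.6 Lower bounds

The following is a pathwise form of the low-noise limit in [19].

**Lemma 5.** *Let $\lambda\ge0$, $f=f_\mu$ and $c=\mu(\Theta)$, where $\mu$ has positive weights at $\theta_1,\dots,\theta_K$ and no other mass. Suppose $Z=\sup G(f_\nu)/\|\tilde f_\nu\|$, taken over admissible $\nu$, is finite. Then every admissible $\nu$ with $\lambda\nu(\Theta)=0$ and $f_\nu\ne0$ satisfies*

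$$\liminf_{\sigma\to0}\sigma^{-1}\|f_{\hat\mu}-f\|\ge G(f_\nu)/\|f_\nu\| .$$

**Proof.** We have $Z\ge0$, because $\pm\mu$ are admissible. The measure $\nu_\sigma=(\hat\mu-\mu)/\sigma$ maximizes $2G(f_\nu)-\|\tilde f_\nu\|^2$ subject to $\mu+\sigma\nu\ge0$. As $\sigma\downarrow0$, these feasible sets increase to the admissible cone, so the maximum tends to $Z^2$.

The maximum is also at most $Z^2-(Z-\|\tilde f_{\nu_\sigma}\|)^2$. Hence $\|\tilde f_{\nu_\sigma}\|^2$ and $G(f_{\nu_\sigma})$ both tend to $Z^2$. For fixed admissible $\nu$, first-order optimality now gives $\langle\tilde f_{\nu_\sigma},\tilde f_\nu\rangle\ge G(f_\nu)-o(1)$. If $\lambda\nu(\Theta)=0$, the left side is at most $\|f_{\nu_\sigma}\|\,\|f_\nu\|$. $\Box$

**Proof of Theorem 2(a).** We use the cubature nodes of Berens, Schmid and Xu [20]. Let $\mathbf e:\mathbb R^r\to\mathbb R^r$ list the elementary symmetric polynomials. Let $\xi_1,\dots,\xi_K$ be the images under $\mathbf e$ of the $r$-element subsets of the $r+s$ Gauss-Legendre nodes.

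Suppose a polynomial $p\ge0$ on $\mathbb R^r$ has degree at most $2s+1$ and vanishes at every $\xi_k$. Then

$$p(\mathbf e(x))\prod_{i<j}(x_i-x_j)^2$$

is nonnegative, vanishes on the product Gauss grid, and has degree at most $2(r+s)-1$ in each variable. Its integral over $[-1,1]^r$ is therefore zero, which forces $p=0$.

Consider finitely supported signed measures on $\mathbb R^r$ that are nonnegative away from the $\xi_k$. Their moments up to order $2s+1$ form a convex cone. We have just shown that its dual cone is $\{0\}$, so the cone is the whole space. In particular, for each multi-index $\alpha$ with $1\le|\alpha|\le2s+1$ and each sign, some such measure has $\alpha$th moment $\pm\alpha!$ and all other moments up to order $2s+1$ equal to zero. Its total mass is zero.

Embed $\mathbb R^r$ in $\mathbb R^d$, and let $\mu$ be uniform on the points $\theta_k=t\xi_k$, for small $t>0$. Dilate the measures above by $t$ and multiply them by $t^{-|\alpha|}$. They become admissible measures $\nu$ on $\Theta$ of mass zero. By Taylor's theorem, as $t\to0$,

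$$f_\nu\to\pm\partial^\alpha_\theta f_\theta|_{\theta=0},\qquad G(f_\nu)\to\pm G(\partial^\alpha_\theta f_\theta|_{\theta=0}).$$

Nonnegative combinations reach every vector of the span $\mathcal L$ of these derivatives. They are linearly independent, so $\dim\mathcal L=\binom{r+2s+1}r-1$.

The variable $Z$ is finite by Propositions 2 and 3. Lemma 5 gives, almost surely,

$$\liminf_{t\to0}\,\liminf_{\sigma\to0}\,\sigma^{-1}\|f_{\hat\mu}-f\|\ge\sup_{0\ne F\in\mathcal L}G(F)/\|F\| .$$

The square of the right side has mean $\dim\mathcal L$, and Fatou's lemma gives the bound.

For $r=d$ and $s=1$, we have $K=d+1$ and $\binom{d+3}3-1\ge K^2d/6$. For $r=d$ and $s\ge d^2$,

$$\binom{d+2s+1}d=2^dK\prod_{i=1}^d\Big(1-\frac{i-1}{2(s+i)}\Big)\ge\tfrac34\,2^dK\ge2^{d-1}K+1 .\qquad\Box$$

**Proof of Theorem 2(b).** Take $K=1$ and $\theta_1=0$. Identify $f_\theta$ isometrically with $e^{-|\theta|^2}\bigoplus_m(\sqrt2\theta)^{\otimes m}/\sqrt{m!}$.

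The integral $\int|\theta|^2e^{-|\theta|^2}d\nu$ is a bounded linear functional of $f_\nu$. Also $v(\theta)=1-e^{-|\theta|^2}\le e^{R^2}|\theta|^2e^{-|\theta|^2}$ on $\Theta$. So (4) shows that $Z$ is finite even when $\lambda=0$.

For $x\in\mathbb R^d$ and small $t$, the measure

$$\nu=t^{-2}\big(e^{t^2|x|^2}(\delta_{tx}+\delta_{-tx})-2\delta_0\big)$$

is admissible. As $t\to0$, we have $f_\nu\to2\sqrt2\,x\otimes x$, and $G(f_\nu)$ converges correspondingly. Sums of these limits fill the cone of positive semidefinite $d\times d$ matrices.

This cone is self-dual in a space of dimension $d(d+1)/2$. The projection of a standard Gaussian vector onto it therefore has mean squared norm $d(d+1)/4$. Apply Lemma 5 and Fatou's lemma. $\Box$

**Proof of Theorem 2(c).** Choose a lattice spacing $a=a(d)$ with $\sum_{k\in\mathbb Z^d\setminus0}e^{-a^2|k|^2}\le1/2$. The ball $\Theta$ contains $M\ge R^d/C_d$ points of $a\mathbb Z^d$. The Gram matrix of their kernels has eigenvalues in $[1/2,3/2]$.

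For large $R$ we have $M\ge4K$. The constant-weight Varshamov-Gilbert bound [21, Lemma 4.10] then gives at least $\exp(K\log(M/K)/C)$ subsets of size $K$, with pairwise symmetric differences at least $K/2$.

Put weight $w$ on each point of a subset. The resulting mixtures have equal total weight, and their squared distances lie between $w^2K/4$ and $3w^2K$. Their Kullback-Leibler divergences are at most $3w^2K/(2\sigma^2)$. Take $w^2$ to be a small absolute multiple of $\sigma^2\log(M/K)$. Fano's inequality gives risk at least $\sigma^2K\log(M/K)/C$. Finally, $\log(M/K)\ge\frac14\log R$ for $R\ge R_0(d)$. $\Box$
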